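# A Short Proof of the Convergence Rate in Functional Linear Regression for Discretely Observed Data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Zhou, Yao and Zhang (2023) established the convergence rate of a sample-splitting least squares estimator of the slope function when the functional covariate is recorded with noise at finitely many random times. We give a short, self-contained proof of their main theorem, for the same estimator and under their conditions. The normal equations are analysed directly in the estimated eigenbasis, so the estimated scores are never compared with the true ones. No perturbation series is used, and the discretization errors enter only through their conditional means and variances. The resulting bound is slightly sharper than the original and yields the fully observed rate for a wider range of sampling frequencies and bandwidths.

*Some key words*: Decoupling; Errors in variables; Normal equations; Principal component analysis; Sample splitting.

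## 1. INTRODUCTION

Regression on a growing number of principal components is a standard way of fitting the functional linear model. Suppose that the eigenvalues of the covariate decay like $k^{-a}$ and the coefficients of the slope like $k^{-b}$. For $n$ fully observed curves, Hall & Horowitz (2007) showed that this method attains the minimax rate $n^{-(2b-1)/(a+2b)}$ in squared $\mathcal L^2$ loss. Zhou et al. (2023, Theorem 3) obtained a rate when each curve is observed with noise at $N$ random times, and recovered the minimax rate for large $N$. They first bound moments of projections of the pooled covariance estimator. Resolvent perturbation theory then gives bounds for the estimated eigenfunctions and scores, and these are carried through the least squares equation. The proofs of their five theorems occupy a 24-page supplement.

Later work has sought sharper results. Zhou et al. (2025) refined the eigenfunction bounds by a detailed study of the perturbation series. Yan & Yao (2026a) found the minimax rates from sparse to dense designs using a pooling-ridge estimator, and Cai & Li (2026) obtained minimax and adaptive results for a fixed trigonometric eigenbasis. Yan & Yao (2026b) showed, under sub-Gaussian assumptions, that a sieve-based principal component estimator is minimax optimal, with a phase transition at $N\asymp n^{a/(a+2b)}$. These regression results concern other estimators and do not imply the theorem of Zhou et al. (2023), of which we know no proof besides the original.

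This paper proves that theorem from variance bounds for sample means and two classical eigenvalue inequalities. There are three simplifications. First, the eigenvalue equation of the covariance estimator shows that errors in the basis are not amplified when the normal equations are solved. This removes the need for bounds on the differences between estimated and true scores. Second, the only term that is quadratic in the discretization errors is a positive semidefinite matrix, which Markov's inequality controls. Third, decoupling reduces the variance calculation for the pooled smoother to a product of two second moments. The prediction results of Zhou et al. (2023) are not considered here.

The individual tools are not new. Theorems 1 and 2 below are variants of bounds in Zhou et al. (2023), proved again from the beginning, and the Hilbert–Schmidt rate in Theorem 1 is familiar from Zhang & Wang (2016). The eigenvector inequality is the residual bound of Davis & Kahan (1970). Averaging a $U$-statistic over partitions is a standard device (Hoeffding, 1963; Vershynin, 2018, §6.1), and deducing eigenvalue decay from the smoothness of a kernel goes back to Weyl (1912). For fully observed curves, Wahl (2018) analyses principal component regression through the empirical eigenspace, in a related spirit.

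Throughout, $\|\cdot\|$ denotes the $\mathcal L^2[0,1]$ norm of a function, the Euclidean norm of a vector or the operator norm of a linear map. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$ and the essential supremum norm is $\|\cdot\|_\infty$. Kernels are identified with their integral operators, $U^*$ is the adjoint of $U$, and $(f\otimes g)u=\langle g,u\rangle f$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ do not depend on $n$, $N$, the tuning parameters or the index $k$, and $n$ is taken sufficiently large.

## 2. METHODOLOGY

### 2.1. Model setting and challenges

Let $X$ be a centred, square integrable process on $[0,1]$ with covariance $C=\sum_k\lambda_k\phi_k\otimes\phi_k$, where $\lambda_1>\lambda_2>\cdots>0$ and the $\phi_k$ are orthonormal. Its scores are $\xi_k=\langle X,\phi_k\rangle$. For independent copies $X_1,\ldots,X_n$ of $X$, the data consist of the times $T_{ij}$ together with
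$$
Y_i=\langle X_i,\beta\rangle+e_i,\qquad X_{ij}=X_i(T_{ij})+\varepsilon_{ij}\qquad(i=1,\ldots,n;\ j=1,\ldots,N).
$$
The $T_{ij}$ are uniform on $[0,1]$. The $e_i$ are identically distributed with mean zero and variance $\sigma_Y^2$, and the $\varepsilon_{ij}$ are identically distributed with mean zero and variance $\sigma_X^2$. All curves, times and errors are independent.

Regression on $m$ components requires inverting a matrix whose smallest eigenvalue is of order $m^{-a}$. An error in the normal equations can therefore be magnified by $m^a$, which is too much for the error caused by estimating the eigenfunctions. The main task is to show that this particular error is not magnified.

### 2.2. The sample-splitting estimator

Let $\mathrm K$ be a symmetric, square integrable density on $[-1,1]$. For $0<h<1/2$, put $\mathrm K_h(u)=h^{-1}\mathrm K\{\mathrm{dist}(u,\mathbb Z)/h\}$. The smoothing operator $Sf(s)=\int_0^1\mathrm K_h(t-s)f(t)\,\mathrm dt$ is self-adjoint, and $\|S\|\le1$.

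Split the subjects into $I_1=\{i:i\le n/2\}$ and $I_2=\{i:i>n/2\}$, of sizes $n_1$ and $n_2$. With $V_{ij}=X_{ij}\mathrm K_h(T_{ij}-\cdot)$, the pooled covariance estimators are
$$
\hat C_r=\frac1{n_r}\sum_{i\in I_r}H_i,\qquad H_i=\frac1{N(N-1)}\sum_{j\ne l}V_{ij}\otimes V_{il}\qquad(r=1,2).
$$
Write $\Delta_r=\hat C_r-C$. Let $\hat\lambda_{r,1}\ge\hat\lambda_{r,2}\ge\cdots$ be the largest eigenvalues of $\hat C_r$, with orthonormal eigenfunctions $\hat\phi_{r,k}$ signed so that $\langle\hat\phi_{r,k},\phi_k\rangle\ge0$. Define the isometries
$$
U_r:\mathbb R^m\to\mathcal L^2[0,1],\qquad U_ru=\sum_{k=1}^mu_k\hat\phi_{r,k}.
$$

The score vector $\hat\xi_i\in\mathbb R^m$ of each subject uses the eigenfunctions from the other half:
$$
\hat\xi_{ik}=\frac1N\sum_{j=1}^NX_{ij}\hat\phi_{r,k}(T_{ij})\qquad(i\notin I_r).
$$
The estimator of Zhou et al. (2023) is obtained by least squares on these scores:
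$$
G=\frac1n\sum_{i=1}^n\hat\xi_i\hat\xi_i^{\rm T},\qquad \hat b=G^{-1}\frac1n\sum_{i=1}^n\hat\xi_iY_i,\qquad\hat\beta=\frac12(U_1+U_2)\hat b.
$$
We shall see that $G$ is invertible with probability tending to one. Otherwise $\hat b$ may be defined arbitrarily.

*Remark 1.* Zhou et al. (2023) divide by $n$ rather than $n_r$ in $\hat C_r$, which changes neither the eigenfunctions nor $\hat\beta$. They leave the signs implicit, and we use the customary choice, as in Zhou et al. (2025). Only the relative sign of $\hat\phi_{1,k}$ and $\hat\phi_{2,k}$ affects $\hat\beta$. By (1) and (2) below, the feasible rule $\langle\hat\phi_{1,k},\hat\phi_{2,k}\rangle\ge0$ gives the same estimator with probability tending to one.

*Remark 2.* Zhou et al. (2023) impose periodic boundary conditions on the eigenfunctions in order to remove the edge effect of the smoother. They have this effect when $T_{ij}-s$ is read modulo one, which our definition of $\mathrm K_h$ makes explicit. Section 4 shows that the theorem is false if the kernel is instead cut off at the endpoints.

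## 3. THEORETICAL RESULTS

Conditions 1–6 are those of Zhou et al. (2023), numbered as in their manuscript.

*Condition 1.* We have $\int E\{X^4(t)\}\,\mathrm dt<\infty$ and $E(\xi_k^4)\lesssim\lambda_k^2$.

*Condition 2.* The second derivatives of $C$ are bounded. For some $a>1$ and $\gamma>0$, $\lambda_k\lesssim k^{-a}$ and $\lambda_k-\lambda_{k+1}\ge\gamma k^{-a-1}$ for all $k$.

*Condition 3.* For all $k$, $\|\phi_k\|_\infty\lesssim1$, $\phi_k(0)=\phi_k(1)$ and $\phi_k'(0)=\phi_k'(1)$. For some $c>0$, $\|\phi_k^{(l)}\|_\infty\lesssim k^{c/2}\|\phi_k^{(l-1)}\|_\infty$ $(l=1,2)$.

*Condition 4.* We have $\beta=\sum_kb_{0k}\phi_k$ with $|b_{0k}|\lesssim k^{-b}$ for some $b>a/2+2$.

*Condition 5.* As $n,N\to\infty$,

(i) $m^{2a+4}/n\to0$, $m^{a+2}/N\to0$ and $N/m^{a+2b-1}\to0$;

(ii) $m^{2a+4}/(nNh)\to0$, $m^{a+1}/(n^{1/2}Nh)\to0$ and $Nhm^{2a+3}\to\infty$;

(iii) $h\max\{n^{(3a+2c+4)/(8a+16)},N^{(3a+2c+4)/(4a+8)}\}\to0$.

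*Condition 6.* With $p=2a+2$ and $q=a+b$, we have $c\le p$ and
$$
m\asymp n^{1/(a+2b)},\qquad N\gtrsim m^{\max(p,q)},\qquad h^4\asymp m^{\min(p,q)-p-2q-2c}.
$$

Summing the gaps in Condition 2 gives $\lambda_k\asymp k^{-a}$. The derivative bounds in Condition 3 will not be used. In place of Conditions 5 and 6 we need only the following, which each of them implies.

*Condition A.* With $\kappa=1+(Nh)^{-1}$, we have $m^{a+1}(\kappa n^{-1/2}+h^2+N^{-1})\to0$.

The first result concerns the covariance estimator.

**THEOREM 1.** *Under Conditions 1–3 and A, for $r=1,2$ and $k\le m$,*
$$
E(\|\Delta_r\|_{\rm HS}^2)\lesssim\frac{\kappa^2}n+h^4,\qquad E(\|\Delta_r\phi_k\|^2)\lesssim\frac{k^{-a}\kappa}n+h^4.
$$

By Condition A and Markov's inequality, it follows that
$$
\|\Delta_r\|_{\rm HS}=o_p(m^{-a-1}).\tag{1}
$$
Hence the event $\Omega=\{\max_r\|\Delta_r\|_{\rm HS}<\gamma m^{-a-1}/4\}$ has probability tending to one. It is contained in the event $\Omega_m(n,N)$ on which Zhou et al. (2023) state their results.

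**THEOREM 2.** *Under Conditions 1–3 and A, for $r=1,2$ and $k\le m$,*
$$
\|\hat\phi_{r,k}-\phi_k\|\le 8^{1/2}\gamma^{-1}k^{a+1}\|\Delta_r\phi_k\|\quad\text{on }\Omega,\tag{2}
$$
*and consequently $E(\|\hat\phi_{r,k}-\phi_k\|^2\,1_\Omega)\lesssim k^{a+2}(\kappa/n+m^ah^4)$.*

The next theorem is the main result.

**THEOREM 3.** *Under Conditions 1–4 and A,*
$$
\|\hat\beta-\beta\|^2=O_p\left(\frac{m^{a+1}}n+\frac1{m^{2b-1}}+\frac{m^{2a+1}}{N^2}+\frac1{nNh}+m^ah^4\right).\tag{3}
$$

The first two terms are the variance and squared bias for fully observed curves. The third comes from the errors in the covariates, and the last two come from smoothing. Parts (a) and (b) of the following corollary are the two assertions of Theorem 3 of Zhou et al. (2023).

**COROLLARY 1.** *Assume Conditions 1–4.*

(a) *Under Condition 5,*
$$
\|\hat\beta-\beta\|^2=O_p\left(\frac{m^{a+1}}n+\frac1{m^{2b-1}}+m^a\mathcal R+\frac1{nNh}\right),\tag{4}
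$$
*where*
$$
\mathcal R=\left(\frac1N+\frac\kappa n\right)\left(\frac{m^{2a+3}\kappa}n+h^4m^{3a+2c+3}+\frac{m^{a+1}}N\right).
$$

(b) *Under Condition 6, $\|\hat\beta-\beta\|^2=O_p\{n^{-(2b-1)/(a+2b)}\}$.*

(c) *More generally, the rate in* (b) *holds whenever $m\asymp n^{1/(a+2b)}$, $N\gtrsim n^{(a+b)/(a+2b)}$ and $N^{-1}\lesssim h\lesssim n^{-1/4}$.*

Part (c) drops the requirement $N\gtrsim n^{(2a+2)/(a+2b)}$, which is the binding one when $b<a+2$. The remaining threshold is still above the minimax boundary $n^{a/(a+2b)}$ that Yan & Yao (2026a, b) reach with other estimators.

*Remark 3.* It matters that (b) does not assume Condition 5, because Conditions 5(iii) and 6 cannot hold together as written. Under Condition 6, $N\gtrsim m^{a+2}$, so
$$
h^4N^{(3a+2c+4)/(a+2)}\gtrsim h^4N^2m^{a+2c}\gtrsim m^{a+\min(p,q)+2\max(p,q)-p-2q}\ge m^a,
$$
whereas Condition 5(iii) requires the left-hand side to tend to zero.

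We close this section with the idea of the proof. Let $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$ and $\hat\Lambda_r=\mathrm{diag}(\hat\lambda_{r,1},\ldots,\hat\lambda_{r,m})$. We regard $\hat\xi_i$ as an unbiased measurement of $U_r^*X_i$, the coordinates of $X_i$ in the estimated basis. An approximation error $d\in\mathcal L^2[0,1]$ in the slope then contributes about $\Lambda^{-1}U_r^*Cd$ to $\hat b$. The eigenvalue equation $U_r^*\hat C_r=\hat\Lambda_rU_r^*$ and Weyl's inequality give
$$
\|U_r^*C-\Lambda U_r^*\|=\|(\hat\Lambda_r-\Lambda)U_r^*-U_r^*\Delta_r\|\le2\|\Delta_r\|.\tag{5}
$$
By (1), $\Lambda^{-1}U_r^*C$ therefore has norm $1+o_p(1)$, and $d$ is not magnified.

## 4. AN EXAMPLE ON THE BOUNDARY CONVENTION

This section supports Remark 2 and is not used in the proofs. Suppose that $\mathrm K_h(u)$ is replaced by $h^{-1}\mathrm K(u/h)$. Periodicity enters our proofs only through the bound $\|(I-S)C\|_{\rm HS}\lesssim h^2$ of Lemma S1(b). That bound now becomes $h^{1/2}$, since the bias is $O(1)$ within distance $h$ of the endpoints and $O(h^2)$ elsewhere. Thus Theorems 1–3 and their proofs remain valid with $h^2$ replaced by $h^{1/2}$, and $h^4$ by $h$, in Condition A and in the bounds. The following example shows that (4) does not remain valid.

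Let $X$ be Gaussian with the Fourier eigenbasis and $\lambda_k=k^{-4}$. Let $\beta=\phi_1\equiv1$, and let $\mathrm K=1/2$ on $[-1,1]$. Take $m\asymp n^{1/40}$, $N\asymp n^{1/2}$ and $h=n^{-1/2}$. Conditions 1–5 hold with $(a,b,c)=(4,20,2)$, and the rate in (4) is $n^{-31/40}$. The modified Condition A also holds, so the proofs below give
$$
\|\hat b\|=O_p(1),\qquad\hat\lambda_{r,m}^{-1}=O_p(m^4),\qquad\|\hat C_r-SCS\|=O_p(n^{-1/2}).
$$

Put $\psi(s)=h^{-1/2}(5-9s/h)1_{[0,h]}(s)$, so that $\|\psi\|^2=7$ and $\langle\beta,\psi\rangle=n^{-1/4}/2$. Since $S1(s)=(1+s/h)/2$ on $[0,h]$, we have $\int S\psi=\langle\psi,S1\rangle=0$. The function $S\psi$ is supported in $[0,2h]$ and $C$ is Lipschitz, so $\|CS\psi\|\lesssim h^{3/2}$. Therefore
$$
\|U_r^*\psi\|\le\hat\lambda_{r,m}^{-1}\|\hat C_r\psi\|=O_p(n^{-2/5}),
$$
and hence $\langle\hat\beta,\psi\rangle=O_p(n^{-2/5})$. It follows that $\|\hat\beta-\beta\|^2\ge\langle\hat\beta-\beta,\psi\rangle^2/7\gtrsim n^{-1/2}$ with probability tending to one, contrary to (4).

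## SUPPLEMENTARY MATERIAL

All proofs are given here. Section S.1 states the tools, Section S.2 proves the results of Section 3, and Section S.3 proves the one lemma.

### S.1. Technical lemma

We quote two classical inequalities; see Hsing & Eubank (2015, Ch. 4).

* *Weyl's inequality.* The $k$th largest eigenvalues of two compact self-adjoint operators, defined by the max–min formula, differ by at most the operator norm of the difference of the operators. Thus $|\hat\lambda_{r,k}-\lambda_k|\le\|\Delta_r\|$ for all $k$.
* *Schmidt's inequality.* If $F$ has rank at most $L$, then $\sum_{k>L}\lambda_k^2\le\|C-F\|_{\rm HS}^2$.

We also use the fact that the mean $\bar Z$ of $L$ independent copies of a Hilbert-space-valued variable $Z$ satisfies
$$
E(\|\bar Z\|^2)-\|EZ\|^2=E(\|\bar Z-EZ\|^2)\le E(\|Z\|^2)/L.\tag{S1}
$$

Put $Q=\|X\|_\infty^2+\sigma_X^2$, and define $Q_i$ from $X_i$ in the same way. Almost surely, $\|X_i\|^2\le Q_i$ and $E(X_{ij}^2\mid X_i,T_{ij})\le Q_i$.

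**LEMMA S1.** *Under Conditions 1–3,* (a) $E(Q^2)<\infty$ *and* (b) $\|(I-S)C\|_{\rm HS}\lesssim h^2$.

### S.2. Proofs of the main results

*Proof of Theorem 1.* Drop the subject index. Given $X$, the $V_j$ are independent and identically distributed with mean $SX$. Hence $E(\hat C_r)=SCS$, and Lemma S1(b) gives
$$
\|SCS-C\|_{\rm HS}\le\|SC(S-I)\|_{\rm HS}+\|(S-I)C\|_{\rm HS}\lesssim h^2.\tag{S2}
$$

For $J\subset\{1,\ldots,N\}$, let $\bar V_J$ be the mean of the $V_j$ with $j\in J$. Then $H$ is the average of $\bar V_J\otimes\bar V_{J^c}$ over all $J$ of size $\lfloor N/2\rfloor$, because this average gives equal weight to all ordered pairs $j\ne l$ and the weights sum to one. The two factors are independent given $X$, and each is a mean of at least $N/3$ terms.

We have $E(\|V_j\|^2\mid X)\lesssim Q/h$. Since $\langle V_j,\phi_k\rangle$ is the $j$th measurement multiplied by $(S\phi_k)(T_j)$, we also have $E(\langle V_j,\phi_k\rangle^2\mid X)\le Q$. Moreover,
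$$
\langle SX,\phi_k\rangle^2=\{\xi_k-\lambda_k^{-1}\langle X,(I-S)C\phi_k\rangle\}^2\lesssim\xi_k^2+Qk^{2a}h^4.
$$
By (S1), either factor $\bar V$ satisfies
$$
E(\|\bar V\|^2\mid X)\lesssim Q\kappa,\qquad E(\langle\bar V,\phi_k\rangle^2\mid X)\lesssim\xi_k^2+Q(k^{2a}h^4+N^{-1}).
$$
Now $E(Q\xi_k^2)\le\{E(Q^2)E(\xi_k^4)\}^{1/2}\lesssim k^{-a}$, so Jensen's inequality and conditional independence yield
$$
E(\|H\|_{\rm HS}^2)\lesssim\kappa^2,\qquad E(\|H\phi_k\|^2)\lesssim\kappa(k^{-a}+k^{2a}h^4+N^{-1}).
$$
Apply (S1) to $\hat C_r$ and $\hat C_r\phi_k$, and add the squared bias from (S2). This proves both bounds, because Condition A gives $N^{-1}\le k^{-a}$ and $k^{2a}\kappa/n\le1$ for $k\le m$. □

*Proof of Theorem 2.* On $\Omega$, Weyl's inequality and Condition 2 give $\hat\lambda_{r,k+1}\le\lambda_k-\gamma k^{-a-1}/2$ and, if $k>1$, $\hat\lambda_{r,k-1}\ge\lambda_k+\gamma k^{-a-1}/2$. Thus every eigenvalue of $\hat C_r$ other than the $k$th is at distance at least $\gamma k^{-a-1}/2$ from $\lambda_k$. Let $x=\langle\hat\phi_{r,k},\phi_k\rangle\in[0,1]$. Expanding $\phi_k$ in an eigenbasis of $\hat C_r$ gives
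$$
\|\Delta_r\phi_k\|^2=\|(\hat C_r-\lambda_kI)\phi_k\|^2\ge(\gamma k^{-a-1}/2)^2(1-x^2).
$$
Since $1-x^2\ge1-x=\|\hat\phi_{r,k}-\phi_k\|^2/2$, we obtain (2). The moment bound follows from Theorem 1 and $h^4\le k^{-a}m^ah^4$. □

*Proof of Theorem 3.* Let $b_0=(b_{01},\ldots,b_{0m})^{\rm T}$, so that $\|b_0\|\le\|\beta\|$. Define
$$
d_r=\beta-U_rb_0,\qquad w_i=\hat\xi_i-U_r^*X_i\quad(i\notin I_r),
$$
and
$$
A_r=\frac1n\sum_{i\notin I_r}\hat\xi_i\otimes X_i,\quad B=\frac1n\sum_{r=1}^2\sum_{i\notin I_r}(U_r^*X_i)w_i^{\rm T},\quad M=\frac1n\sum_{i=1}^nw_iw_i^{\rm T},\quad z=\frac1n\sum_{i=1}^n\hat\xi_ie_i.
$$
For $i\notin I_r$ and $u\in\mathbb R^m$ we have $\hat\xi_i^{\rm T}u=\langle X_i,U_ru\rangle+w_i^{\rm T}u$. Therefore
$$
G=A_1U_1+A_2U_2+B+M,\qquad G(\hat b-b_0)=A_1d_1+A_2d_2-(B+M)b_0+z.\tag{S3}
$$

*Step 1: the approximation error.* By Condition 4,
$$
\|d_r\|\lesssim m^{1/2-b}+\sum_{k\le m}k^{-b}\|\hat\phi_{r,k}-\phi_k\|.
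$$
By Theorem 2, the expectation of the last sum on $\Omega$ is at most a constant times $(\kappa/n+m^ah^4)^{1/2}\sum_kk^{a/2+1-b}$. This series converges because $b>a/2+2$. Hence
$$
\|d_r\|^2=O_p(m^{1-2b}+\kappa/n+m^ah^4).\tag{S4}
$$

*Step 2: the operators in (S3).* Let $\mathcal D_r$ denote the data of the subjects in $I_r$. Fix $i\notin I_r$ and $u\in\mathbb R^m$. Given $\mathcal D_r$ and $X_i$, the variable $u^{\rm T}\hat\xi_i$ is the mean of the $N$ independent terms $X_{ij}(U_ru)(T_{ij})$. Each has mean $\langle X_i,U_ru\rangle$ and second moment at most $Q_i\|u\|^2$. Thus
$$
E(w_i\mid\mathcal D_r,X_i)=0,\qquad E\{(u^{\rm T}w_i)^2\mid\mathcal D_r,X_i\}\le Q_i\|u\|^2/N,\tag{S5}
$$
and in particular $E(\|w_i\|^2\mid\mathcal D_r,X_i)\le mQ_i/N$.

Given $\mathcal D_r$, the summands of $A_r$ are independent and identically distributed, with mean $U_r^*C$ and mean squared Hilbert–Schmidt norm at most $(1+m/N)E(Q^2)$. Put $\pi_r=1-n_r/n$. By (S1), (5), (1) and Condition A,
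$$
\|A_r-\pi_r\Lambda U_r^*\|\le2\|\Delta_r\|+O_p(n^{-1/2})=o_p(\lambda_m).\tag{S6}
$$
Likewise, given $\mathcal D_r$, the terms of the $r$th inner sum in $B$ are independent and centred, with mean squared Hilbert–Schmidt norm at most $mE(Q^2)/N$. So
$$
\|B\|^2=O_p\{m/(nN)\}.\tag{S7}
$$
Finally, $M$ is positive semidefinite, and (S5) gives $E(\operatorname{tr}M)\lesssim m/N$ and $E(b_0^{\rm T}Mb_0)\lesssim1/N$. By Markov's inequality,
$$
\|M\|=O_p(m/N),\qquad\|Mb_0\|^2\le\|M\|\,b_0^{\rm T}Mb_0=O_p(m/N^2).\tag{S8}
$$

*Step 3: solving the normal equations.* Since $U_r^*U_r=I$ and $\pi_1+\pi_2=1$, equations (S3) and (S6)–(S8) and Condition A give $\|G-\Lambda\|=o_p(\lambda_m)$. We may therefore work on the event $\|G-\Lambda\|\le\lambda_m/2$, which does not involve the $e_i$. On it,
$$
\|G^{-1}\|\le2/\lambda_m\lesssim m^a,\qquad\|G^{-1}\Lambda\|\le1+\|G^{-1}\|\,\|\Lambda-G\|\le2.
$$
Hence $\|G^{-1}A_r\|=O_p(1)$ by (S6). Given all the covariate data, $E(zz^{\rm T})=\sigma_Y^2G/n$, so the conditional mean of $\|G^{-1}z\|^2$ is $\sigma_Y^2\operatorname{tr}(G^{-1})/n\lesssim m^{a+1}/n$. Multiplying the second identity in (S3) by $G^{-1}$ and using (S7) and (S8), we obtain
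$$
\|\hat b-b_0\|^2\le O_p(1)\,(\|d_1\|^2+\|d_2\|^2)+O_p\left(\frac{m^{2a+1}}{nN}+\frac{m^{2a+1}}{N^2}+\frac{m^{a+1}}n\right).
$$
Here $m^{2a+1}/(nN)\le m^{a+1}/n$ by Condition A. As the $U_r$ are isometries,
$$
\|\hat\beta-\beta\|\le\|\hat b-b_0\|+(\|d_1\|+\|d_2\|)/2.
$$
Together with (S4) and $\kappa/n=1/n+1/(nNh)$, this proves (3). □

*Proof of Corollary 1.* (a) The exponent of $n$ in Condition 5(iii) exceeds $1/4$, so $nh^4\to0$. With Condition 5(i) and (ii), this gives Condition A. Also $m^ah^4\lesssim m^{a+1}/n$ and $m^{2a+1}/N^2\le m^a\mathcal R$, so (3) implies (4).

(c) Here $\kappa\lesssim1$, $h^4\lesssim n^{-1}\asymp m^{-a-2b}$ and $N\gtrsim m^{a+b}$. The quantity in Condition A is $O(m^{a/2+1-b})=o(1)$, and every term in (3) is $O(m^{1-2b})$.

(b) Condition 6 gives $N\gtrsim m^{a+b}$ and $h^4\lesssim m^{-2q}\lesssim n^{-1}$. Since $c\le p$, it also gives $(Nh)^4\gtrsim m^{4\max(p,q)+\min(p,q)-3p-2q}\ge1$. Thus (c) applies. □

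### S.3. Proof of the lemma

*Proof of Lemma S1.* (a) Divide $[0,1]$ into $L$ equal intervals. On each, replace $s\mapsto C(s,t)$ by its first-order Taylor polynomial at the midpoint. The resulting kernel has rank at most $2L$ and is uniformly within $O(L^{-2})$ of $C$. By Schmidt's inequality,
$$
L^{1-2a}\lesssim\sum_{k>2L}\lambda_k^2\lesssim L^{-4}
$$
for all $L$. Thus Condition 2 itself forces $a\ge5/2$. The Karhunen–Loève expansion and Condition 3 give $\|X\|_\infty\lesssim\sum_k|\xi_k|$ almost surely. By Minkowski's inequality and Condition 1,
$$
\{E(\|X\|_\infty^4)\}^{1/4}\lesssim\sum_kk^{-a/2}<\infty.
$$

(b) Differentiating the eigenvalue equation gives $\lambda_k\phi_k''(s)=\int\partial_s^2C(s,t)\phi_k(t)\,\mathrm dt$. By the boundary conditions in Condition 3, the periodic extension of $\phi_k$ has a Lipschitz derivative. Taylor's formula and the symmetry of $\mathrm K$ give
$$
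S\phi_k(s)-\phi_k(s)=h^2\int_{-1}^1\int_0^1u^2\mathrm K(u)(1-v)\,\phi_k''(s+huv)\,\mathrm dv\,\mathrm du,
$$
so $\|(I-S)\phi_k\|\le h^2\|\phi_k''\|$. By Bessel's inequality,
$$
\|(I-S)C\|_{\rm HS}^2=\sum_k\lambda_k^2\|(I-S)\phi_k\|^2\le h^4\sum_k\|\lambda_k\phi_k''\|^2\le h^4\|\partial_s^2C\|_{\rm HS}^2.\qquad\square
$$

## REFERENCES

CAI, T. T. & LI, Y. (2026). The cost of discretization in functional linear regression: Minimax rates and adaptation. arXiv:2607.09350.

DAVIS, C. & KAHAN, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

HALL, P. & HOROWITZ, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

HSING, T. & EUBANK, R. (2015). *Theoretical Foundations of Functional Data Analysis, with an Introduction to Linear Operators*. Chichester: Wiley.

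VERSHYNIN, R. (2018). *High-Dimensional Probability*. Cambridge: Cambridge University Press.

WAHL, M. (2018). A note on the prediction error of principal component regression. arXiv:1811.02998.

WEYL, H. (1912). Das asymptotische Verteilungsgesetz der Eigenwerte linearer partieller Differentialgleichungen. *Math. Ann.* **71**, 441–479.

YAN, S. & YAO, F. (2026a). Functional linear regression from sparse to dense designs: A pooling-ridge method and minimax optimality. arXiv:2608.25468.

YAN, S. & YAO, F. (2026b). Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

ZHANG, X. & WANG, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281–2321.

ZHOU, H., WEI, D. & YAO, F. (2025). Theory of functional principal component analysis for discretely observed data. *Ann. Statist.*; arXiv:2209.08768.

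ZHOU, H., YAO, F. & ZHANG, H. (2023). Functional linear regression for discretely observed data: From ideal to reality. *Biometrika* **110**, 381–393.
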